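# Learning Restricted Regular Expressions with Interleaving: A Conditionally Tight Trade-off between Time and Precision

Claude

*Autonomous unpublished manuscript*

**Abstract.** Peng and Chen introduced SIREs, which are interleavings of concatenations of distinct symbols, and asked for the most specific SIRE covering a sample of strings. We study how well this task can be approximated on a sample of $t$ strings with $n$ distinct symbols and total length $m$. For every integer $c\ge2$ we give an algorithm running in time $O(m)+n^{O(c)}$. It approximates the largest factor within $16^{t/c}$, the number of factors within $(1+\ln n)16^{t/c}$, and the permissiveness (the $n$th root of the number of accepted orderings of the alphabet) within $e\cdot16^{t/c}$. We prove a matching lower bound, assuming that satisfiability of formulas with $\nu$ variables and depth $\nu^{1/6}$ needs time $2^{\Omega(\nu)}$. There is then a $\delta>0$ such that no $O(m^c)$-time algorithm approximates any of the three measures within $2^{\delta t/c}\,\mathrm{polylog}\,n$. For the largest factor and the permissiveness, the ratio $2^{\delta t/c}$ is excluded even for each fixed $t\ge c/\delta$.

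## 1 Introduction

Optional elements make it hard to infer an unordered XML schema. For example, suppose that three records have the child sequences $\mathtt{ab}$, $\mathtt{bd}$ and $\mathtt{da}$. No two symbols appear in both orders, yet no single order explains all three records. A schema such as $\mathtt a^?\mathtt b^?\,\&\,\mathtt d^?$ is needed.

If every symbol occurred in every record, precedence would be a partial order. The largest factor and the fewest factors could then be found in polynomial time, by a longest path computation and by Dilworth's theorem. For a general sample of $t$ strings, one can group the symbols by the strings in which they occur and solve each group separately. This loses a factor of $2^t$. The question of this paper is how much of that loss can be avoided.

Peng and Chen [20] defined SIREs and put forward two criteria for a minimal one: few factors and large factors. They gave an NP-hardness argument and the algorithm conMiner, which repeatedly removes an independent set from a conflict graph, using the $O(n/\log^2n)$-approximation of [4]. Dong et al. [10] extended this approach to a larger class of expressions. For strings without repeated symbols, finding the largest factor is the Longest Compatible Sequence problem. Guillemot [15] studied its parameterized complexity and approximability; it is solvable in time $n^{O(t)}$ and is W[1]-hard in $t$.

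However, these results do not locate the best ratio available in a given running time. We are not aware of an earlier polynomial-time ratio $\beta^t$ with $\beta<2$, or of an earlier lower bound exponential in $t$. The Exponential Time Hypothesis cannot supply such a bound, since it was recently refuted [8, 19]. Following Abboud et al. [1], we start from the satisfiability of formulas instead.

Our reduction combines several known ideas. The views of a verifier become symbols, as in Feige et al. [11], and zero knowledge turns one large solution into a cover, as in Feige and Kilian [12]. Chen et al. [6] used interactive proofs for fine-grained inapproximability. Our protocol is assembled from the formula check of [13, 21], the masking of [3], the product check of [9] and the column test of [2, 16]. The step specific to SIREs is that two strings suffice to enforce a consistent prover through any number of rounds. Our algorithm uses reweighting in the style of Clarkson [7] to obtain a state count resembling the fractional cover bound of Grohe and Marx [14].

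The contributions are the following.

- We reduce satisfiability of formulas with $\nu$ variables and depth $\nu^{1/6}$ to samples of $t$ strings and size $2^{O(\nu/k)}$, with a gap of $2^{\Omega(t/k)}$, for $80k\le t\le\nu^{1/6}$ (Theorem 1). The proof is self-contained and uses no PCP theorem.
- If this satisfiability problem needs exponential time, then time $O(m^c)$ cannot give ratio $2^{\delta t/c}\,\mathrm{polylog}\,n$ (Corollary 1). Under the Satisfiability Hypothesis of Stearns and Hunt instead, polynomial time cannot give ratio $2^{t^{1-\varepsilon}}$ (Corollary 2).
- We give an algorithm, cutMiner, that approximates the largest factor within $16^{t/c}$ in time $O(m)+n^{O(c)}$ (Theorem 2). Thus ratio $(1+\varepsilon)^t$ is attainable in polynomial time for every fixed $\varepsilon>0$. The other two measures cost additional factors of $1+\ln n$ and $e$.

Section 2 fixes notation and hypotheses. Section 3 relates the three measures. Section 4 proves the lower bound and then presents the algorithm, and Section 5 concludes.

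## 2 Preliminaries

A *sample* is a set $W=\{w_1,\dots,w_t\}$ of nonempty strings of total length $m$. Its alphabet $\Sigma$ consists of the $n$ symbols that occur in it. We write $[t]=\{1,\dots,t\}$ and $\mathrm{supp}(a)=\{i: a\text{ occurs in }w_i\}$. For $i\in\mathrm{supp}(a)$, the first and last positions of $a$ in $w_i$ are $\mathrm{first}_i(a)$ and $\mathrm{last}_i(a)$.

A *SIRE* is an expression $s_1\&\cdots\&s_l$, where $\&$ denotes interleaving. Each *factor* $s_j$ is a concatenation of terms $a$, $a^?$, $a^+$, $a^*$, and no symbol is used twice in the expression. A *SIRE for $W$* is a SIRE over $\Sigma$ whose language contains $W$.

**Definition 1.** A *chain* is a sequence $a_1\cdots a_r$ of distinct symbols such that $\mathrm{last}_i(a_j)<\mathrm{first}_i(a_{j'})$ whenever $j<j'$ and $i\in\mathrm{supp}(a_j)\cap\mathrm{supp}(a_{j'})$.

Subsequences of chains are chains. A SIRE accepts a string over its alphabet exactly when each factor accepts the projection of that string onto the factor's symbols. Hence the factors of a SIRE for $W$ partition $\Sigma$ into chains. Conversely, any such partition becomes a SIRE for $W$ once the operators are read off from the numbers of occurrences.

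Formulas use negation and binary conjunction and disjunction. All algorithms are deterministic. We use two hypotheses, separately.

**Formula Hypothesis (FH).** For some $\eta>0$, satisfiability of formulas with $\nu$ variables and depth at most $\nu^{1/6}$ cannot be decided in time $O(2^{\eta\nu})$.

**Satisfiability Hypothesis (SH).** For no $\varepsilon>0$ can 3SAT on $\nu$ variables be decided in time $O(2^{\nu^{1-\varepsilon}})$.

SH is due to Stearns and Hunt [22]; this equivalent form is from [18, Theorem 2.4]. FH follows from the NC-SETH of [1]. It also holds if CNF formulas with polynomially many clauses of unbounded width need exponential time. The algorithms of [8, 19] concern bounded clause width (see [17, 18]) and, to our knowledge, do not refute FH.

## 3 Measures of Descriptivity

We treat the two criteria of [20] as objectives in their own right, and make no claim about minimality under language inclusion. We add a third objective, which measures over-permissiveness directly. A SIRE for $W$ whose factors have $n_1,\dots,n_l$ symbols accepts exactly $n!/\prod_jn_j!$ orderings of $\Sigma$. This count is used in [10], under the name combinatorial cardinality, to compare learners.

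**Definition 2.** Let $\alpha(W)$ be the largest length of a chain, and let $\chi(W)$ be the least number of factors in a SIRE for $W$. The *permissiveness* of a SIRE is $(n!/\prod_jn_j!)^{1/n}$. Its least value over SIREs for $W$ is $\mathrm{perm}(W)$.

The next two propositions reduce everything to statements about chains. They follow the usual analysis of greedy set cover and its entropy version [5].

**Proposition 1.** *Partition $\Sigma$ by repeatedly removing a chain whose length is at least $1/\rho$ times that of the longest remaining chain. The resulting SIRE has at most $\rho(1+\ln n)\chi(W)$ factors and permissiveness at most $e\rho\cdot\mathrm{perm}(W)$.*

*Proof.* Let $n_1,\dots,n_l$ be the lengths of the removed chains, and let $g(a)$ be the length of the one containing $a$. Since $r!\ge(r/e)^r$,
$$l=\sum_a\frac1{g(a)},\qquad \prod_jn_j!\ \ge\ e^{-n}\prod_ag(a).\tag{1}$$
Take any chain of length $r$ and list its symbols in reverse order of removal. The $j$th of them has $g(a)\ge j/\rho$. So this chain contributes at most $\rho(1+\ln n)$ to the sum in (1), and at least $r!/\rho^r$ to the product of the $g(a)$. Apply this to the chains of an optimal partition for each objective. ∎

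**Proposition 2.**

1. *If some probability distribution on chains contains each symbol with probability at least $1/Q$, then $\alpha(W)\ge n/Q$, $\chi(W)\le Q(1+\ln n)$ and $\mathrm{perm}(W)\le eQ$.*
2. *If $\alpha(W)\le n/Q'$, then $\chi(W)\ge Q'$ and $\mathrm{perm}(W)\ge Q'/e$.*

*Proof.* In the first case, averaging shows that every set of $r$ symbols contains a chain of length at least $r/Q$. Remove longest chains repeatedly, and list all of $\Sigma$ in reverse order of removal. The $j$th symbol has $g(a)\ge j/Q$, and (1) gives the bounds. In the second case, use $\chi(W)\ge n/\alpha(W)$, $\prod_jn_j!\le\alpha(W)^n$ and $n!\ge(n/e)^n$. ∎

## 4 Nearly Minimal SIREs

We first show which ratios are out of reach, and then give an algorithm that meets this limit up to the constant in the exponent.

### 4.1 Hardness of Approximation

**Theorem 1.** *Let $\varphi$ be a formula with $\nu$ variables and depth at most $\nu^{1/6}$. Let $k\ge1$ and $t$ be integers with $80k\le t\le\nu^{1/6}$, and put $G=2^{t/(5000k)-1}$. In time $2^{O(\nu/k)}$, with an absolute implied constant, one can construct an integer $Q$ and a sample $W$ of at most $t$ strings, none repeating a symbol, such that:*

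1. *if $\varphi$ is satisfiable, then $\alpha(W)\ge n/Q$, $\chi(W)\le Q(1+\ln n)$ and $\mathrm{perm}(W)\le eQ$;*
2. *otherwise $\alpha(W)\le n/(QG)$, $\chi(W)\ge QG$ and $\mathrm{perm}(W)\ge QG/e$.*

The proof has three steps. We replace $\varphi$ by a single affine equation, test this equation by reading a few columns of a table, and write the accepting views of the test as strings. In all protocols, the verifier's messages, called *challenges*, are independent and uniformly random.

Rewrite $\varphi$ as a complete binary tree of NAND gates, of depth $D=O(\nu^{1/6})$, whose leaves are literals. Let $F$ be a field with $2^\lambda$ elements; $\lambda$ is chosen in Lemma 3.

#### Step 1: one affine equation

**Lemma 1.** *There is a protocol in which the prover fixes a secret $y\in\mathbb F_2^\nu\times F^M$, with $M=O(D^4)$, and then exchanges $O(D^2)$ elements of $F$ with the verifier on a fixed schedule. The transcript $\tau$ determines an affine function $A_\tau:F^{\nu+M}\to F$, computable in time $2^D\mathrm{poly}(\nu,\lambda)$, with the following properties.*

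1. *If $\varphi$ is satisfiable, there is a randomized prover for which $A_\tau(y)=0$ always holds. For each fixed sequence of challenges, its messages are jointly uniform.*
2. *If $\varphi$ is unsatisfiable, then $\Pr[A_\tau(y)=\gamma]\le O(D^4)/|F|$ for every $y$, every $\gamma\in F$ and every strategy.*

*Proof.* We begin with a plain protocol for the claim $\varphi(x)=1$, where $x\in\mathbb F_2^\nu$. Index the nodes at depth $\ell$ by $\{0,1\}^\ell$. Let $V_\ell$ be the multilinear polynomial over $F$ that gives their values under $x$. For $0\le\ell<D$ and $1\le j\le\ell$, define
$$P_{\ell,0}(z)=1+V_{\ell+1}(z,0)V_{\ell+1}(z,1),\qquad P_{\ell,j}=(1+z_j)\,P_{\ell,j-1}|_{z_j=0}+z_j\,P_{\ell,j-1}|_{z_j=1}.$$
These polynomials have degree at most two in each variable. Moreover $P_{\ell,\ell}=V_\ell$, since both are multilinear and they agree on $\{0,1\}^\ell$.

The verifier keeps a point $z$ and a value $v$, starting from the claim $V_0=1$. The rounds run over $\ell=0,\dots,D-1$ and, for each $\ell$, over $j=\ell,\dots,0$. In round $(\ell,j)$ the claim is $P_{\ell,j}(z)=v$. The prover sends a univariate polynomial $\pi$ of degree at most two, and the verifier answers with a challenge $r$.

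- If $j\ge1$, the honest $\pi$ is $P_{\ell,j-1}$ as a function of $z_j$. The test is $(1+z_j)\pi(0)+z_j\pi(1)=v$. Then $z_j:=r$ and $v:=\pi(r)$.
- If $j=0$, the honest $\pi$ is $V_{\ell+1}(z,\cdot)$. The test is $1+\pi(0)\pi(1)=v$. Then $z:=(z,r)$ and $v:=\pi(r)$.

The final test is $V_D(z)=v$. Its left side is affine in $x$, because the leaves are literals.

If a claim is false and the test of its round passes, then $\pi$ is not the honest polynomial. The next claim is then true with probability at most $2/|F|$. So if $\varphi(x)=0$, all tests pass with probability $O(D^2)/|F|$. Let $f\in F^J$, with $J=O(D^2)$, list the coefficients sent by the prover. For fixed challenges, each test sets a polynomial of degree at most two in $f$ equal to an affine function of $x$.

We now hide $f$. The secret is $y=(x,u,u',U,U')$, with $u,u'\in F^J$ and $U,U'\in F^{J\times J}$. The honest prover takes a satisfying $x$, independent uniform $u$ and $u'$, and $U=uu^{\mathsf T}$, $U'=u'u^{\mathsf T}$. The exchange has three parts.

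1. The verifier sends $\theta$, and the prover sends $g'=\theta u+u'$.
2. They run the plain protocol, except that the prover sends the entries of $g=f+u$ in place of those of $f$.
3. The verifier sends $\rho$.

Consider the following conditions on $y$. First, $g'=\theta u+u'$ and $g'u^{\mathsf T}=\theta U+U'$. Second, all tests of the plain protocol hold after substituting $f=g+u$, expanding, and replacing each product $u_iu_j$ by $U_{ij}$. Given the transcript, these are $K=O(D^4)$ affine equations $A^{(s)}(y)=0$. Put $A_\tau=\sum_{s=1}^K\rho^sA^{(s)}$.

The honest prover satisfies every condition. For fixed challenges, $f$ is fixed and $(u,u')\mapsto(g,g')$ is a bijection. This proves the first property.

For the second, fix $y$. The first group of conditions implies $\theta(uu^{\mathsf T}+U)=u'u^{\mathsf T}+U'$. If $U\ne uu^{\mathsf T}$, this holds for at most one $\theta$. If $U=uu^{\mathsf T}$, the second group consists of the plain tests for the messages $g+u$. In both cases all conditions hold with probability $O(D^2)/|F|$. If some condition fails, then $A_\tau(y)-\gamma$ is a nonzero polynomial in $\rho$ of degree at most $K$, and it vanishes with probability at most $K/|F|$. ∎

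#### Step 2: reading few columns

Put $b=\lfloor t/80\rfloor$ and $q=\lceil b/k\rceil$. Then $q\le b$ and $t/(160k)\le q\le2b/k$.

**Lemma 2.** *In time $2^{O(b^2)}$ one can find a binary linear code $C$ of length $40b$ such that $C$ and its dual both have minimum distance greater than $4b$.*

*Proof.* At most $2^{18.8b}$ vectors have weight at most $4b$. A nonzero vector lies in a random subspace of dimension $20b$ with probability less than $2^{-20b}$, and the same holds for the dual subspace. Since $2\cdot2^{-1.2b}<1$, a suitable code exists, and exhaustive search finds one. ∎

Let $C_F$ be the $F$-span of $C$. In an $\mathbb F_2$-basis of $F$ containing $1$, a word of $C_F$ is a tuple of $\lambda$ words of $C$. Hence both codes have the following properties:

- two codewords that differ in at most $4b$ coordinates are equal;
- any $4b$ coordinates of a random codeword are independent and uniform.

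We call the coordinates $1,\dots,b$ *secret* and the other $39b$ coordinates *shares*.

Arrange $y$ in an $h\times b$ matrix $Y$, padded with zeros. The first $h_0=\lceil\nu/b\rceil$ rows hold $x$, and the other $\lceil M/b\rceil$ rows hold the rest. Write $A_\tau(y)=A_0+\sum_{p=1}^h\sum_{j=1}^bA_{pj}Y_{pj}$, with coefficient zero on the padding.

A *prover* now consists of a deterministic strategy and a table with one column for each share. The table has rows $Z_1,\dots,Z_h$ and $Z'_0,\dots,Z'_b$. Its first $h_0$ rows are binary, and the others have entries in $F$. The protocol is as follows.

1. The parties carry out the exchange of Lemma 1.
2. The verifier sends $\sigma\in F$. Put $A_{p0}=\sigma^p$ for $1\le p\le h$.
3. The prover sends codewords $B_0,\dots,B_b\in C_F$ with $\sum_{j=1}^bB_{j,j}=A_0$. No other message is legal.
4. The verifier chooses a set $S$ of $q$ shares as its last challenge and reads these columns. It accepts if, for every $i\in S$,
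$$B_{j,i}=Z'_{j,i}+\sum_pA_{pj}Z_{p,i}\qquad(0\le j\le b).\tag{2}$$

A *view* lists all challenges and messages in order of time, followed by the $q$ columns read. Let $\Omega$ be the set of challenge sequences. Each $\omega\in\Omega$ has the same number of accepting views, namely
$$Q=|F|^{2J}\cdot\frac{|C_F|^{b+1}}{|F|}\cdot\bigl(2^{h_0}|F|^{h-h_0}\bigr)^q.$$
Indeed, the messages of item 1 are arbitrary, and those of item 3 satisfy one nontrivial affine equation. The entries $Z_{p,i}$ are arbitrary, and (2) then determines the entries $Z'_{j,i}$.

**Lemma 3.** *For a suitable $\lambda=40b+O(\log\nu)$, the following hold.*

1. *If $\varphi$ is satisfiable, there is a distribution on provers such that, for each $\omega\in\Omega$, the view is uniform over the $Q$ accepting views with challenges $\omega$.*
2. *If $\varphi$ is unsatisfiable, every prover is accepted with probability at most $1/G$.*

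*Proof.* For the first part, choose $y$ and the messages of item 1 as in Lemma 1. Let $Z_p$ be a random codeword whose secret coordinates are the $p$th row of $Y$. It is taken from $C$ if $p\le h_0$ and from $C_F$ otherwise. Let $(Z'_0,\dots,Z'_b)$ be uniform in $C_F^{b+1}$ subject to $\sum_{j=1}^bZ'_{j,j}=0$. The table consists of the shares of these words.

The prover sends $B_j=Z'_j+\sum_pA_{pj}Z_p$. This is legal because $A_\tau(y)=0$, and the verifier always accepts.

Now fix $\omega$. The messages of item 1 are uniform and are determined by $y$. Given $y$, the entries $Z_{p,i}$ with $i\in S$ are uniform, since $b+q\le4b$. Given $y$ and all the words $Z_p$, the tuple $(B_j)$ is uniform among the legal messages. So the view is uniform.

For the second part, fix a prover. Call a set $T$ of shares *large* if it omits at most $b$ shares. Call it *clean* if every row of the table agrees on $T$ with a word of $C_F$.

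Suppose that a large clean set exists. Then the codeword of each row is unique and does not depend on the set chosen, since two candidates differ in at most $3b$ coordinates. The codeword of a binary row is binary, because its components on the other basis elements vanish on $T$. Read $y$ from the secret coordinates of the decoded rows $Z_p$, and let $\gamma=\sum_{j=1}^bZ'_{j,j}$ for the decoded rows $Z'_j$. If no large clean set exists, let $y=0$ and $\gamma=0$. In either case, $y$ and $\gamma$ depend only on the table.

We exclude two events.

- The first is $A_\tau(y)=\gamma$. By Lemma 1 it has probability $O(D^4)/|F|$.
- The second is that, on some large set $T$, the row $Z'_0+\sum_p\sigma^pZ_p$ agrees with a codeword although some $Z_p$ does not. For a fixed $T$, take a linear functional on $F^T$ that vanishes on all restricted codewords but not on that $Z_p$. It yields a nonzero polynomial in $\sigma$ of degree at most $h$ that must vanish. So this event has probability at most $2^{39b}h/|F|$.

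Choose $\lambda=40b+O(\log\nu)$ so that the two probabilities sum to at most $2^{-b}$.

Assume that neither event occurs, and let $T$ be the set of all shares $i$ that satisfy (2). This set is determined before $S$ is drawn. Suppose that it is large. By the case $j=0$ of (2), every $Z_p$ agrees with a codeword on $T$. By (2) again, so does every $Z'_j$. Thus $T$ is clean, and $B_j=Z'_j+\sum_pA_{pj}Z_p$ holds in all coordinates for the decoded rows. The equation in item 3 now gives $A_\tau(y)=\gamma$, a contradiction.

Hence $T$ is not large, and $\Pr[S\subseteq T]\le(38/39)^q$. The acceptance probability is at most
$$2^{-b}+(38/39)^q\le2\,(38/39)^q\le2^{1-t/(5000k)}.\qquad∎$$

#### Step 3: the sample

Let $\Sigma$ be the set of accepting views, so that $n=Q|\Omega|$. Fix linear orders on the possible challenges, messages and columns. The sample contains the following strings.

- Two *global* strings list all views lexicographically. The first compares every entry in increasing order. The second compares challenges in increasing order, but messages and columns in decreasing order.
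- For each share $i$, two strings list the views with $i\in S$. One is sorted by increasing column $i$ and the other by decreasing column $i$. In both, ties are ordered as in the first global string.

There are at most $78b+2\le t$ strings, and none repeats a symbol.

**Lemma 4.** *A set of accepting views can be ordered into a chain if and only if a single prover produces all of them.*

*Proof.* Two distinct views of one prover first differ at a challenge, so both global strings order them in the same way. They agree on each column that both read, so the other strings also use this order. The first global string therefore orders the views into a chain.

Conversely, no two views of a chain appear in opposite orders in two strings. By the global strings, any two of them first differ at a challenge. By the other strings, they agree on each column that both read. Thus the chain prescribes at most one message after each history and at most one value for each column. Filling in the remaining messages and columns legally gives the prover. ∎

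*Proof of Theorem 1.* Suppose that $\varphi$ is satisfiable. By Lemmas 3 and 4, the views of a random prover form a chain that contains each symbol with probability $1/Q$.

Suppose that $\varphi$ is unsatisfiable. A prover has one view for each $\omega$, so every chain has at most $|\Omega|/G=n/(QG)$ symbols. Proposition 2 gives the stated bounds in both cases.

A view is described by
$$O\bigl((D^2+b^2)\lambda+qh_0+q(h-h_0)\lambda\bigr)=O\bigl(\nu/k+(D^4+b^2)\lambda\bigr)$$
bits. Since $D$, $b$, $\lambda$ and $k$ are all $O(\nu^{1/6})$, this is $O(\nu/k)$. Finding $C$ and $F$, enumerating the views, computing the functions $A_\tau$ and sorting therefore take time $2^{O(\nu/k)}$. ∎

In these samples one string contains every symbol. The chains are therefore exactly the independent sets of the conflict graph of [20], suitably ordered. So the bounds below also apply to any replacement for the independent set step of conMiner.

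**Corollary 1.** *Assume FH. There is a $\delta>0$ such that the following hold for every integer $c\ge1$.*

1. *For each fixed $t\ge c/\delta$, no $O(m^c)$-time algorithm approximates $\alpha$ or $\mathrm{perm}$ within $2^{\delta t/c}$ on samples of at most $t$ strings.*
2. *For no constant $d$ does an $O(m^c)$-time algorithm approximate $\alpha$, $\chi$ or $\mathrm{perm}$ within $2^{\delta t/c}(1+\ln n)^d$ on all samples.*

*Proof.* Choose an integer $\kappa\ge1$ such that $2^{\eta\kappa\nu/k}$ bounds $m$, the construction time of Theorem 1, and the time needed to evaluate a solution. Put $k=\kappa c$ and $\delta=1/(25000\kappa)$. Constructing the sample and running an $O(m^c)$-time algorithm on it then takes time $O(2^{\eta\nu})$, and $G=2^{5\delta t/c-1}$.

If $t\ge c/\delta$, then $t\ge80k$ and $G/e^2>2^{\delta t/c}$. An algorithm as in the first statement would therefore separate the two cases of Theorem 1 for all large $\nu$, contradicting FH.

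For the second statement, take $t=\lfloor\nu^{1/6}\rfloor$. Then $G/2^{\delta t/c}$ exceeds every fixed power of $\nu$ for large $\nu$, while $\ln n=O(\nu)$. The two cases are again separated. ∎

**Corollary 2.** *Assume SH. For all constants $0<\varepsilon<1$ and $d$, no polynomial-time algorithm approximates $\alpha$, $\chi$ or $\mathrm{perm}$ within $2^{t^{1-\varepsilon}}(1+\ln n)^d$.*

*Proof.* A 3-CNF formula without repeated clauses can be written with depth $O(\log\nu)$. Take $t=\lfloor\nu^{1/6}\rfloor$ and $k=\lceil t^{\varepsilon/2}\rceil$. Then $G=2^{\Omega(t^{1-\varepsilon/2})}$, so such an algorithm would decide 3SAT in time $2^{O(\nu^{1-\varepsilon/12})}$. ∎

### 4.2 Approximation Algorithm

**Theorem 2.** *For every integer $c\ge2$, in time $O(m)+n^{O(c)}$ one can find a chain of length at least $16^{-t/c}\alpha(W)$. Within the same time one can find a SIRE for $W$ with at most $(1+\ln n)16^{t/c}\chi(W)$ factors and permissiveness at most $e\cdot16^{t/c}\,\mathrm{perm}(W)$.*

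The exact dynamic program keeps a position in every string and so has $n^{\Theta(t)}$ states. We show that a much smaller set of states preserves a large part of every chain.

Keep only the first and last occurrence of each symbol in each string. This does not change the chains, and it leaves strings of length at most $2n$. A *cut* on $U\subseteq[t]$ is a vector in $\{0,\dots,2n\}^U$. Cuts are compared coordinatewise. For cuts $x\le y$ on $U$, let
$$\mathrm{Box}(U,x,y)=\{a:\ \mathrm{supp}(a)\subseteq U,\ \ x_i<\mathrm{first}_i(a)\le\mathrm{last}_i(a)\le y_i\text{ for all }i\in\mathrm{supp}(a)\}.$$
For a nonempty set $\Gamma\subseteq\Sigma$, let $\Gamma_i$ be the set of its symbols that occur in $w_i$. The index $i$ is *frequent in $\Gamma$* if $|\Gamma_i|\ge|\Gamma|/c$.

**Lemma 5.** *In time $2^{O(t)}n^{O(c)}$ one can compute a set $X_0$ of at most $3^tn^{3c}$ cuts on $[t]$ with the following property. For every nonempty $\Gamma\subseteq\Sigma$ there is a $z\in X_0$ such that*
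$$\min_{a\in\Gamma_i}\mathrm{first}_i(a)\le z_i\le\max_{a\in\Gamma_i}\mathrm{first}_i(a)\quad\text{for every $i$ that is frequent in $\Gamma$}.\tag{3}$$

*Proof.* We describe how a word of instructions over $\{\mathsf L,\mathsf R,\mathsf N\}$ produces a cut. Initially every symbol has weight $1$, and $i=1$. Before each instruction, compute a weighted median $p$ of the values $\mathrm{first}_i(a)$. Thus the symbols of $w_i$ with $\mathrm{first}_i(a)<p$ carry at most half of the total weight of the symbols of $w_i$, and likewise for $\mathrm{first}_i(a)>p$.

- $\mathsf L$ multiplies by $3/2$ the weights of the symbols of $w_i$ with $\mathrm{first}_i(a)<p$, and halves the weights of the other symbols of $w_i$.
- $\mathsf R$ does the same with $\mathrm{first}_i(a)>p$.
- $\mathsf N$ sets $z_i=p$ and increases $i$. The process stops when $i>t$.

By the choice of $p$, the total weight never increases. So no weight ever exceeds $n$.

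Given $\Gamma$, use $\mathsf L$ when $i$ is frequent and every $a\in\Gamma_i$ has $\mathrm{first}_i(a)<p$. Use $\mathsf R$ in the symmetric case, and $\mathsf N$ otherwise. Each $\mathsf L$ or $\mathsf R$ multiplies the product of the weights in $\Gamma$ by at least $(3/2)^{|\Gamma|/c}$. This product starts at $1$ and never exceeds $n^{|\Gamma|}$. Hence there are at most $c\log_{3/2}n$ such instructions, and the process ends with a cut satisfying (3).

Let $X_0$ consist of the complete cuts produced by all words of length $t+\lfloor c\log_{3/2}n\rfloor$. Since $\log_{3/2}3<3$, there are at most $3^tn^{3c}$ such words. ∎

Let $X$ consist of all cuts that differ from a member of $X_0$ in at most $c$ coordinates, together with the two constant cuts $\mathbf 0$ and $\mathbf{2n}$. Let $X_U$ be the set of their restrictions to $U$. Then $|X|=2^{O(t)}n^{O(c)}$. If $|U|\le c$, then $X_U$ contains every cut on $U$.

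For $x\le y$ in $X_U$, define $\mathrm{best}(U,x,y)$ to be the longest of the following sequences:

- the empty sequence, or a single symbol of $\mathrm{Box}(U,x,y)$;
- $\mathrm{best}(U',x|_{U'},y|_{U'})$ for some $U'\subsetneq U$;
- the concatenation $\mathrm{best}(U,x,z)\,\mathrm{best}(U,z,y)$ for some $z\in X_U\setminus\{x,y\}$ with $x\le z\le y$.

The table is filled in order of increasing $|U|$, and then of increasing $\sum_i(y_i-x_i)$. By induction, each entry is a chain inside its box. Since $\mathrm{Box}(U,x,x)$ is empty, all $x\le z\le y$ in $X_U$ satisfy
$$|\mathrm{best}(U,x,y)|\ge|\mathrm{best}(U,x,z)|+|\mathrm{best}(U,z,y)|.\tag{4}$$

**Lemma 6.** *Let $x\le y$ be cuts in $X_U$, and let $P$ be a chain in $\mathrm{Box}(U,x,y)$. Then $|\mathrm{best}(U,x,y)|\ge16^{-|U|/c}|P|$.*

*Proof.* We use induction on $|U|$. For a prefix $P'$ of $P$, let $\mathrm{end}(P')$ be the cut whose $i$th coordinate is the maximum of $x_i$ and the values $\mathrm{last}_i(a)$ for $a\in P'$. These cuts lie between $x$ and $y$ and increase with $P'$. The prefix lies in $\mathrm{Box}(U,x,\mathrm{end}(P'))$, and the rest of $P$ lies in $\mathrm{Box}(U,\mathrm{end}(P'),y)$.

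If $|U|\le c$, all these cuts belong to $X_U$, and (4) gives $|\mathrm{best}(U,x,y)|\ge|P|$. Assume from now on that $|U|>c$.

Call a nonempty set *rich* if all but at most $c$ indices of $U$ are frequent in it. Call a segment of $P$ *poor* if it has no rich subset. Write $P=P_1\cdots P_sP_{s+1}$, where each $P_j$ with $j\le s$ is the shortest prefix of the remainder that is not poor. The last segment $P_{s+1}$ is poor and may be empty.

*Cuts between segments.* For each $j\le s$ there is a $z^j\in X_U$ with
$$\mathrm{end}(P_1\cdots P_{j-1})\le z^j\le\mathrm{end}(P_1\cdots P_j).$$
To find it, apply Lemma 5 to a rich subset of $P_j$. By (3), the resulting cut satisfies these inequalities at every frequent index. Correct the other coordinates in $U$, of which there are at most $c$.

Put $z^0=x$ and $z^{s+1}=z^{s+2}=y$. Then $z^0\le z^1\le\dots\le z^{s+2}$, and $P_j$ lies in $\mathrm{Box}(U,z^{j-1},z^{j+1})$ for $1\le j\le s+1$.

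*The contribution of one segment.* We claim that
$$|\mathrm{best}(U,z^{j-1},z^{j+1})|\ge2\cdot16^{-|U|/c}|P_j|.\tag{5}$$
This is clear if $|P_j|\le1$. Otherwise delete the last symbol of $P_j$. What remains is poor and has at least $|P_j|/2$ symbols.

Now repeat the following step $c$ times: choose a new index of $U$ that is not frequent in the current set, and delete all symbols occurring in that string. Such an index exists, because the current set is nonempty and not rich, and so has more than $c$ infrequent indices. Each step keeps more than a fraction $1-1/c$ of the symbols, and $(1-1/c)^c\ge1/4$.

We obtain a chain of at least $|P_j|/8$ symbols whose supports lie in a set $U'\subset U$ of size $|U|-c$. By induction and the second rule of the table, the left side of (5) is at least $16^{-(|U|-c)/c}|P_j|/8$. This proves (5).

*Combining the segments.* Either the odd-numbered or the even-numbered segments contain at least half of $P$. Within one parity class, each box begins at the cut where the previous one ends. Summing (5) over the larger class and applying (4) proves the lemma. ∎

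**Algorithm 1.** cutMiner$(W,c)$

1. If $16^{t/c}\ge n$, make each symbol a chain of its own and go to line 6.
2. Keep only the first and last occurrence of each symbol in each string.
3. Compute $X$ and the table $\mathrm{best}$ for the current sample.
4. Record the chain $\mathrm{best}([t],\mathbf 0,\mathbf{2n})$. Delete its symbols, and discard empty strings.
5. If symbols remain, go to line 3.
6. Attach the operators determined by the original sample, and return the interleaving of the chains.

*Proof of Theorem 2.* If $16^{t/c}\ge n$, a single symbol is within the factor $16^{t/c}$ of any chain. Otherwise, Lemma 6 shows that every chain recorded in line 4 is within this factor of the longest remaining chain. The first chain proves the first statement, and Proposition 1 proves the second.

Lines 1, 2 and 6 take time $O(m)$. Line 3 is reached only if $2^t<n^{c/4}$. In that case $|X|$, the size of the table and the time to fill it are all $n^{O(c)}$. The line is executed at most $n$ times. ∎

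As an illustration, take the sample $\{\mathtt{ab},\mathtt{bd},\mathtt{da}\}$ from the introduction, with $c=11$, so that line 1 does not apply. The cuts $(0,0,0)\le(1,0,2)\le(2,1,2)$ enclose first $\mathtt a$ and then $\mathtt b$, so the table contains a chain of length two. If ties are resolved in favour of $\mathtt{ab}$, the second round records $\mathtt d$, and the output is $\mathtt a^?\mathtt b^?\,\&\,\mathtt d^?$.

## 5 Conclusion

Under FH, the best ratio for the largest factor and for the permissiveness in time $m^{\Theta(c)}$ is $2^{\Theta(t/c)}$, once $t/c$ exceeds a constant. The same holds for the number of factors, up to polylogarithmic factors in $n$ and with $t$ allowed to grow. In particular, polynomial time can bring the base of the exponential arbitrarily close to $1$, but under FH it cannot reach $2^{o(t)}$.

Two questions remain open. We do not know whether the factor $1+\ln n$ for the number of factors can be replaced by a polynomial in $t$. We also do not know whether the lower bound follows from $\mathrm{FPT}\ne\mathrm{W}[1]$.

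## References

1. A. Abboud, T. D. Hansen, V. Vassilevska Williams, R. Williams. Simulating branching programs with edit distance and friends. STOC 2016.
2. S. Ames, C. Hazay, Y. Ishai, M. Venkitasubramaniam. Ligero: lightweight sublinear arguments without a trusted setup. CCS 2017.
3. M. Ben-Or, O. Goldreich, S. Goldwasser, J. Håstad, J. Kilian, S. Micali, P. Rogaway. Everything provable is provable in zero-knowledge. CRYPTO 1988.
4. R. Boppana, M. M. Halldórsson. Approximating maximum independent sets by excluding subgraphs. BIT 32, 1992.
5. J. Cardinal, S. Fiorini, G. Joret. Tight results on minimum entropy set cover. Algorithmica 51, 2008.
6. L. Chen, S. Goldwasser, K. Lyu, G. N. Rothblum, A. Rubinstein. Fine-grained complexity meets IP = PSPACE. SODA 2019.
7. K. L. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. J. ACM 42, 1995.
8. Claude (Anthropic). A $2^{o(n)}$ time algorithm for 3-SAT. Preprint, October 2026.
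9. I. Damgård, V. Pastro, N. Smart, S. Zakarias. Multiparty computation from somewhat homomorphic encryption. CRYPTO 2012.
10. C. Dong, Y. Li, H. Chen. Learning restricted regular expressions with interleaving. arXiv:1904.13164.
11. U. Feige, S. Goldwasser, L. Lovász, S. Safra, M. Szegedy. Interactive proofs and the hardness of approximating cliques. J. ACM 43, 1996.
12. U. Feige, J. Kilian. Zero knowledge and the chromatic number. J. Comput. Syst. Sci. 57, 1998.
13. S. Goldwasser, Y. T. Kalai, G. N. Rothblum. Delegating computation: interactive proofs for muggles. J. ACM 62, 2015.
14. M. Grohe, D. Marx. Constraint solving via fractional edge covers. ACM Trans. Algorithms 11, 2014.
15. S. Guillemot. Parameterized complexity and approximability of the Longest Compatible Sequence problem. Discrete Optimization 8, 2011.
16. Y. Ishai, E. Kushilevitz, R. Ostrovsky, A. Sahai. Zero-knowledge from secure multiparty computation. STOC 2007.
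17. M. Kundu, F. Panolan, S. Saurabh, J. Xue, M. Zehavi. After ETH: foundations of subexponential parameterized algorithms. arXiv:2612.03668.
18. MIT Hardness Group, J. Brunner, E. D. Demaine, F. Frei, T. Gomez, M. Hecher, J. Li, J. Lynch. ETH is dead, long live SH. arXiv:2611.02650.
19. OpenAI. The Exponential Time Hypothesis is false. Preprint, October 2026.
20. F. Peng, H. Chen. Discovering restricted regular expressions with interleaving. APWeb 2015; arXiv:1504.00150.
21. A. Shen. IP = PSPACE: simplified proof. J. ACM 39, 1992.
22. R. E. Stearns, H. B. Hunt III. Power indices and easier hard problems. Mathematical Systems Theory 23, 1990.
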